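# LTLf Modulo Linear Arithmetic Captures Nondeterministic Quasi-Linear Time up to Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

LTLf Modulo Theories ($\mathsf{LTL}_f^{\mathsf{MT}}$) extends temporal logic on finite traces with first-order constraints on consecutive states. Over linear integer or real arithmetic, a trace of length $n$ may contain $\Theta(n^2)$ bits, so bit blasting has quadratic cost. We show that this cost can be avoided. For a quantifier-free formula $\phi$, the existence of a model of length $n$ has a propositional encoding with $|\phi|^{O(1)}n\log^3 n$ clauses, and no encoding can be computed in time $|\phi|^{O(1)}n^{1-\varepsilon}$.

This determines the expressive power of the logic up to polylogarithmic factors. Its Boolean abstractions lie between $\mathsf{NTIME}(n)$ and $\mathsf{NTIME}(n\log^2 n)$. Up to polylogarithmic padding, they are exactly the languages of nondeterministic quasi-linear time. The characterization survives the addition of uninterpreted symbols that do not return numbers and occur outside quantifiers. The same technique runs and monitors any fixed deterministic linear-arithmetic system for $n$ steps in $O(n\log^2 n)$ bit operations.

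## 1 Introduction

Linear Temporal Logic over finite traces ($\mathsf{LTL}_f$) [De Giacomo and Vardi, 2013] is a standard specification language in AI and process modeling. To describe systems that manipulate data, Geatti, Gianola and Gigante [2022] replaced its propositions with first-order formulas, obtaining *LTLf Modulo Theories* ($\mathsf{LTL}_f^{\mathsf{MT}}$). Satisfiability becomes undecidable, and their procedure asks an SMT solver for a model of length $n$, for increasing $n$.

They also ask how much expressiveness a theory adds. They measure it by the *Boolean abstraction* of a formula, the language that remains when the data are hidden, and show that arithmetic goes beyond $\mathsf{LTL}_f$. Later work studied decidable fragments [Geatti et al., 2023] and automata for the logic [Faella and Parlato, 2024]. To our knowledge, no characterization of these languages was known for linear integer arithmetic (LIA) or linear real arithmetic (LRA).

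The obstacle is the size of the data. A variable that is tripled at every step takes values with $\Theta(n^2)$ bits in total. Guessing a model and checking it therefore takes quadratic time. For the same reason, propositional encodings that write every value in binary [Papadimitriou, 1981; Seshia and Bryant, 2005] have at least quadratic size. This suggests that a step of unbounded arithmetic can be worth a linear number of Boolean steps.

We prove that it is worth only polylogarithmically many. Our main contribution is a nondeterministic Turing machine that decides whether a word of length $n$ belongs to the abstraction of a quantifier-free formula $\phi$, over LIA or LRA, in time $|\phi|^{O(1)}n\log^2 n$. One more logarithmic factor accommodates uninterpreted predicates and functions, provided that none returns a number.

This gives a quasi-linear SAT encoding of bounded satisfiability. It also shows that LIA, LRA and the quantifier-free theory of uninterpreted functions (EUF) all capture, up to padding, the class $\mathsf{NQL}$ of Schnorr [1978].

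The proof has two parts. First, whenever a model of length $n$ exists, some such model is described by a tree of integer matrices of quasi-linear total size. This starts from the principle that a minimal solution of an integer program has few freely chosen bits [Gomory, 1969; Aliev et al., 2021]. We prove the version we need with the cube-slicing method of Bombieri and Vaaler [1983].

Second, all the constraints can be checked exactly on this description, without expanding it. Recursion with shrinking precision is the idea of the half-gcd algorithm [Knuth, 1970; Schönhage, 1971]. It has been adapted to other particular piecewise linear processes, recently to curves on surfaces by Bell and Schleimer [2025]. These algorithms use the structure of their process to control cancellation. We give a general way to control it, inspired by the sign-preserving rounding of Frank and Tardos [1987]. As a by-product, every fixed deterministic linear-arithmetic system can be run within the time bound of the half-gcd algorithm.

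Section 2 recalls the logic. Sections 3 and 4 develop the two parts of the proof, and Section 5 combines them into the encoding. Sections 6 and 7 treat expressiveness and deterministic systems, and Section 8 concludes. The longer proofs are in the Appendix.

## 2 LTLf Modulo Linear Arithmetic

**Syntax.** Terms are built from state variables $x$, their *next* and *weak next* values $\bigcirc x$ and $\widetilde{\bigcirc}x$, quantified variables, and the symbols of the theory. Formulas are in negation normal form. They combine first-order formulas by $\land$, $\lor$ and the temporal operators $\mathsf X,\widetilde{\mathsf X},\mathsf U,\mathsf R$, with $\mathsf F$ and $\mathsf G$ as usual. Temporal operators do not occur inside quantifiers.

In LIA and LRA, atoms are linear equations and inequalities over $\mathbb Z$ and $\mathbb R$, with integer coefficients written in binary. The theories LIA⁺ and LRA⁺ add uninterpreted sorts, uninterpreted predicates, and uninterpreted functions *with values in uninterpreted sorts*. Arguments of these symbols may be numbers. Throughout, quantifiers range over numbers and have only arithmetic atoms in their scope. By EUF we mean the fragment with no numeric terms.

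In every theory we also allow state variables over explicitly listed finite sets. These play the role of propositional letters.

**Semantics.** A trace of length $n\ge1$ is a sequence of $n$ assignments to the state variables in a single structure. Both $\bigcirc x$ and $\widetilde{\bigcirc}x$ denote the value of $x$ in the following state. At the last position, an atom containing $\bigcirc$ is false, and an atom containing $\widetilde{\bigcirc}$ but not $\bigcirc$ is true. The temporal operators have their $\mathsf{LTL}_f$ meaning.

**Boolean abstraction.** One finite-valued variable is designated as the *letter*. The language $\mathbb B(\phi)$ consists of the words that it spells along the models of $\phi$. We write $\mathbb B(\mathcal T)$ for the class of these languages over a theory $\mathcal T$. All languages consist of nonempty words.

Geatti et al. [2022] observe unary predicates instead. Predicates are rigid, so we follow their example, which reads a predicate at the current value of a variable. Any such observation can be copied into the letter.

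**Complexity.** Time is measured on multitape Turing machines, and $\log n$ means $\max(1,\lceil\log_2 n\rceil)$. We set $\mathsf{NQL}=\bigcup_c\mathsf{NTIME}(n\log^c n)$. Integers of $b$ bits can be multiplied and divided in time $O(b\log b)$ [Harvey and van der Hoeven, 2021].

## 3 Compressed models

Once the truth values of the atoms are chosen, the arithmetic part of a formula becomes a linear system in which only neighbouring states interact.

**Definition 1 (Chain).** A *chain* of length $n$ and width $d$ has unknown vectors $z_0,\dots,z_n$, with $d$ coordinates each, and $n$ *links*. Link $i$ consists of at most $d$ homogeneous linear equations in $z_{i-1},z_i$, with integer coefficients of absolute value at most $2^d$. The first coordinate is called $\tau$, and every link states that $\tau$ is unchanged. A *solution* is a sequence in $\mathbb N^d$ that satisfies all links and has $\tau=1$.

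A *disequality* is a condition $\ell(z_0,\dots,z_n)\ne0$, where $\ell$ is a linear form. It may relate distant positions. A *stuttering* of a sequence is obtained by repeating some of its elements.

All trees below are complete binary trees whose leaves have height $0$.

**Definition 2 (Description).** A *description* of width $D$ is a tree with integer matrices $G_v^-,G_v^+$ of size $d\times D$ at every node $v$, and an integer matrix $P_v$ of size $D\times D$ at every node except the root. At height $j$, all entries have absolute value at most $2^{D2^j}$. If $v$ has left child $l$ and right child $r$, then
$$G_l^-P_l=G_v^-,\qquad G_l^+P_l=G_r^-P_r,\qquad G_r^+P_r=G_v^+. \tag{1}$$

Give the root the vector $x_{\rm root}=(1,0,\dots,0)^{\mathsf T}$, and put $x_v=P_vx_u$ when $u$ is the parent of $v$. If there are $m$ leaves, the *described sequence* $y_0,\dots,y_m$ is defined by
$$y_{k-1}=G_v^-x_v,\qquad y_k=G_v^+x_v\qquad\text{for the $k$-th leaf $v$.}$$

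The outer identities in (1) show inductively that $G_v^-x_v$ and $G_v^+x_v$ are the first and last vectors below any node $v$. The middle identity then makes adjacent leaves agree. Hence the sequence is well defined, and it is integral by construction. Each level of the tree takes $(dD)^{O(1)}m$ bits, whereas the sequence may take quadratically many.

**Theorem 1 (Compression).** *Suppose that a chain of length $n$ and width $d$ has a solution satisfying a given set of fewer than $R$ disequalities, where $R\ge1$. Then it has such a solution with a stuttering that is described in width $d^{O(1)}$ with at most $d^{O(1)}n\log R$ leaves.*

The idea is to fix a few bits of a minimal solution so that the equations determine the rest. The integer solutions on any interval then form a lattice of small rank. The matrices $P_v$ express restriction from an interval to its halves.

## 4 Computing signs without expanding the model

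To check a described sequence, we need the exact signs of linear forms at the leaves.

**Definition 3 (Matrix tree).** A *matrix tree* of width $d$ with $m$ leaves has the following data, where the bounds refer to absolute values:

- a root vector in $\mathbb Z^d$, with entries at most $2^{dm}$;
- at each other node $v$, of height $j$, a matrix $P_v\in\mathbb Z^{d\times d}$ with entries at most $2^{d2^j}$;
- at each leaf, at most $d$ *tests*, which are integer rows with entries at most $2^d$.

The vectors $x_v$ are defined from the root vector as above.

**Theorem 2 (Signs).** *The signs of $ax_v$, for all leaves $v$ and all their tests $a$, can be computed deterministically in time $d^{O(1)}m\log^2m$. The algorithm traverses the tree depth-first. It needs the data of a node only on entering it, and answers the tests of each leaf before moving on.*

Rounding the vectors $x_v$ is not enough, since a test can cancel arbitrarily many leading bits. Instead, each node remembers the rows on which its approximations failed.

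Call $\tilde y$ an *$\varepsilon$-approximation* of $y$ if $|\tilde y-y|\le\varepsilon|\tilde y|$. For $\varepsilon\le1/2$ the two numbers have the same sign, including sign zero, and differ by a factor of at most $2$. Put
$$H_j=2^{2d2^j},\qquad \kappa_j=dH_j^d,\qquad \varepsilon_0=\tfrac12,\qquad \varepsilon_{j+1}=\frac{\varepsilon_j}{16\kappa_j^2}.$$
Then $\log(1/\varepsilon_j)=O(d^22^j)$.

A *query* to a node $v$ of height $j$ is an integer row $a$ with $\|a\|_1\le H_j$. Its answer is a floating-point $\varepsilon_j$-approximation of $ax_v$. The tests are submitted as queries to their leaves, and the root answers exactly.

Every other node keeps a list, initially empty, of rows $b$ together with $\varepsilon_{j+1}$-approximations $\tilde b$ of $bx_v$. It applies two rules in order.

**REUSE.** Sort the list by increasing $|\tilde b|$. Extract a basis greedily, keeping each row that is outside the span of the earlier ones. If $a$ is in the span, write $a=\sum c_bb$ in this basis and let $\mu=\sum|c_b\tilde b|$. Compute floating-point numbers $y,\tilde\mu$ with
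$$\Big|y-\sum c_b\tilde b\Big|\le\varepsilon_{j+1}\mu,\qquad \mu\le\tilde\mu\le2\mu .$$
If $2\varepsilon_{j+1}\tilde\mu\le\varepsilon_j|y|$, answer $y$.

**ASK.** Otherwise, submit $aP_v$ to the parent. Store $a$ with the result, and answer with the result rounded to relative error $\varepsilon_j/4$.

The key fact is that a node applies ASK at most $d^2$ times, however many leaves lie below it. Thus high precision is used only near the root, where there are few nodes.

## 5 The SAT encoding

**Theorem 3.** *There is a nondeterministic machine that, given a quantifier-free formula $\phi$ and a word $w$ of length $n$, accepts if and only if $w\in\mathbb B(\phi)$. Its running time is $|\phi|^{O(1)}n\log^2n$ over* LIA *and* LRA*, and $|\phi|^{O(1)}n\log^3n$ over* LIA⁺ *and* LRA⁺*.*

The machine guesses the truth values of the atoms, turns them into a chain, and guesses a description of a solution. It checks the description by Theorem 2. Uninterpreted symbols are handled by comparing their arguments modulo a small number.

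A nondeterministic computation of $T$ steps is represented by a CNF formula with $O(T\log T)$ clauses, computable in time $T\log^{O(1)}T$ [Schnorr, 1978; Pippenger and Fischer, 1979; Cook, 1988]. Leaving the input word as propositional variables gives the following.

**Corollary 4.** *Given $n$ and a quantifier-free $\phi$ over* LIA *or* LRA*, one can compute a CNF formula with $|\phi|^{O(1)}n\log^3n$ clauses in time $|\phi|^{O(1)}n\log^{O(1)}n$. Its satisfying assignments, restricted to the letters, are exactly the words of length $n$ in $\mathbb B(\phi)$. Over* LIA⁺ *and* LRA⁺ *the same holds with $|\phi|^{O(1)}n\log^4n$ clauses.*

The exponent of $n$ in the running time is optimal, even if only satisfiability has to be preserved.

**Proposition 5.** *Let $\varepsilon>0$. Given a quantifier-free $\phi$ over* LRA *and $n$ in binary, no algorithm produces in time $|\phi|^{O(1)}n^{1-\varepsilon}$ a propositional formula that is satisfiable exactly when $\phi$ has a model of length $n$. The same holds over* LIA*.*

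## 6 Expressiveness

For a fixed formula, arithmetic quantifiers can be removed, so Theorem 3 bounds all Boolean abstractions. Simulating stacks gives a nearly matching lower bound.

**Theorem 6.** *The following inclusions hold:*
$$\mathsf{NTIME}(n)\subseteq\mathbb B(\mathrm{LRA})\subseteq\mathbb B(\mathrm{LIA})\subseteq\mathsf{NTIME}(n\log^2n).$$
*For $\mathcal T\in\{\mathrm{EUF},\mathrm{LIA}^+,\mathrm{LRA}^+\}$,*
$$\mathsf{NTIME}(n)\subseteq\mathbb B(\mathcal T)\subseteq\mathsf{NTIME}(n\log^3n).$$

Let $\#$ be a fresh letter. A language $L$ is *definable up to padding* over $\mathcal T$ if there are a formula $\phi$ and a constant $c$ such that, for all $w$,
$$w\in L\iff w\,\#^{|w|\log^c|w|}\in\mathbb B(\phi).$$

**Theorem 7.** *Over each of* LIA*,* LRA*,* EUF*,* LIA⁺ *and* LRA⁺*, a language is definable up to padding if and only if it belongs to $\mathsf{NQL}$.*

*Proof.* If $L$ is definable up to padding, write down the padded word and apply the upper bounds of Theorem 6.

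Conversely, let a nondeterministic machine accept $L$ within $Cn\log^cn$ steps. Consider the words $w\#^p$ such that it accepts $w$ within $C(|w|+p)$ steps. They form a language in $\mathsf{NTIME}(n)$, which is a Boolean abstraction by Theorem 6. Its formula defines $L$ up to padding. ∎

Thus any of the five theories simulates any other on traces that are longer by a polylogarithmic factor. Some abstractions are NP-complete. On the other hand, for every $\varepsilon>0$, the nondeterministic time hierarchy gives a language in $\mathsf{NTIME}(n^{1+\varepsilon})$ that is not an abstraction over any of them.

## 7 Deterministic systems

When the letters determine the data, nothing has to be guessed. A *deterministic system* over LIA or LRA assigns to each letter $a$ a total function $f_a$ on numeric states, definable by a first-order formula of the theory. An initial state $s_0$ and a word $a_1\dots a_k$ produce the trace $s_0,\dots,s_k$ with $s_i=f_{a_i}(s_{i-1})$.

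**Theorem 8.** *Fix a deterministic system over* LIA *or* LRA*, and a formula $\psi$ on its numeric variables. Given $n$, an integer or rational initial state with entries of at most $n$ bits, and a word of length at most $n$, a deterministic machine computes the last state in time $O(n\log^2n)$. Within the same total time, it reads the word once and reports after every letter whether the trace so far satisfies $\psi$.*

Direct execution takes quadratic time in general. The theorem allows arbitrary linear guards, congruence tests and non-invertible updates. For instance, the binary gcd algorithm is such a system, and the theorem runs it within the Knuth–Schönhage bound.

## 8 Conclusions

Linear arithmetic adds only a polylogarithmic factor to what a nondeterministic Turing machine can do in one step per position. This characterizes the Boolean abstractions of $\mathsf{LTL}_f^{\mathsf{MT}}$ over LIA and LRA up to padding. It also removes the quadratic cost of encoding their bounded satisfiability problem propositionally. The bounds are asymptotic, and we have not tested whether the encoding is practical.

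The main case left open is that of uninterpreted functions that return numbers, such as numeric attributes determined by database keys. They impose equations between distant positions, which our descriptions do not support. We do not know whether their Boolean abstractions remain in $\mathsf{NQL}$.

## A Proofs

We repeatedly bound a determinant by the product of the $1$-norms of its rows.

### Compressed models

We use three facts from the geometry of numbers.

- An $r$-dimensional linear subspace of $\mathbb R^N$ meets the cube $(-1,1)^N$ in a set of volume at least $2^r$ [Vaaler, 1979].
- In an $r$-dimensional space, a symmetric convex set containing no nonzero point of a full-rank lattice $\Lambda$ has volume at most $2^r\det\Lambda$ (Minkowski's theorem).
- If a lattice of rank $r$ contains $r$ independent vectors of maximum norm at most $\Delta$, it has a basis of maximum norm at most $r\Delta$ [Cassels, 1959, Chapter V].

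**Lemma 1.** *Let $A$ be an integer matrix with $N$ columns whose minors have absolute value at most $\Delta\ge1$. Suppose that $Az=b$, together with fewer than $R$ disequalities, has a solution in $\mathbb N^N$. Then there are such a solution $z$ and a set $F$ of coordinates such that:*

1. *the only real vector in $\ker A$ that vanishes on $F$ is zero;*
2. $\prod_{i\in F}(z_i+1)\le(2R)^N\Delta$.

*Proof.* Let $z$ be the lexicographically least solution. Put $w_i=\lfloor z_i/R\rfloor+1$ and $L=\ker A\cap\mathbb Z^N$.

We claim that no nonzero $v\in L$ has $|v_i|<w_i$ for all $i$. Otherwise, choose its sign so that its first nonzero entry is positive. The vectors $z-sv$, for $s=1,\dots,R$, are nonnegative, satisfy the equations, and precede $z$. Each disequality holds at $s=0$, so it fails for at most one $s$. One of these vectors is therefore a smaller solution, a contradiction.

Let $r$ be the rank of $L$. If $r=0$, take $F=\emptyset$. Otherwise, let the columns of $B$ be a basis of $L$, and put $W=\mathrm{diag}(w_1,\dots,w_N)$. By the claim, $W^{-1}L$ has no nonzero point in $(-1,1)^N$. The theorems of Vaaler and Minkowski give $\det(W^{-1}L)\ge1$. By the Cauchy–Binet formula,
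$$1\le\det(W^{-1}L)^2=\sum_{|F|=r}\frac{(\det B_F)^2}{\prod_{i\in F}w_i^2},$$
where $B_F$ consists of the rows indexed by $F$. There are at most $2^N$ terms, so some $F$ satisfies
$$\prod_{i\in F}w_i\le2^{N/2}|\det B_F|.$$
In particular $B_F$ is nonsingular, which proves item 1.

Keep $N-r$ independent rows of $A$. Let $A'$ be their columns in $F$, and $A''$ their other columns. By item 1, the square matrix $A''$ is nonsingular. The projection of $L$ to $\mathbb Z^F$ has index $|\det B_F|$. It is also the kernel of the homomorphism
$$\mathbb Z^F\to\mathbb Z^{N-r}/A''\mathbb Z^{N-r},\qquad u\mapsto A'u.$$
Hence $|\det B_F|\le|\det A''|\le\Delta$. Since $z_i+1\le Rw_i$, item 2 follows. ∎

**Proof of Theorem 1.** *Fixing a solution.* Apply Lemma 1 to the links and the equation $\tau=1$ at position $0$. There are $N=d(n+1)$ unknowns. Each row of a link has $1$-norm at most $2d\,2^d\le2^{2d}$, so we may take $\Delta=2^{2d^2n}$. We obtain a solution and a set $F$ of scalar unknowns whose values $u_i$ satisfy
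$$\sum_{i\in F}\log_2(u_i+1)\le N\log_2(2R)+2d^2n. \tag{2}$$

*Writing the fixed values into the chain.* Add a coordinate $\eta$, and use primes for the following vector. To every original link add $\eta=\eta'=0$. We insert three kinds of new links, all of which copy the $d$ original coordinates:

- an *idle* link states $\eta=\eta'=0$;
- a *digit* link states $\eta'=2\eta+\beta\tau$, for a fixed $\beta\in\{0,1\}$;
- a *closing* link states that $\eta$ equals a specified original coordinate, and that $\eta'=0$.

Begin with an idle link. At the position of each unknown $i\in F$, insert digit links spelling $u_i$ from its most significant bit, followed by a closing link for that unknown. Finally, append idle links until the number $m$ of links is a power of two. By (2), $m\le d^{O(1)}n\log R$. With $e=d+2$, each link has at most $e$ equations, on vectors with fewer than $e$ coordinates.

The new system determines $\eta$. On the original unknowns, it imposes the original links and requires each unknown $i\in F$ to equal $u_i\tau$. By item 1 of Lemma 1, its only real solution with $\tau=0$ is zero.

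Let $\hat y$ be the stuttering of our solution, extended with the values of $\eta$. It is integral and has $\tau=1$. Thus the integer solutions of the new system, with no sign or normalization condition, are exactly $\mathbb Z\hat y$.

*The local lattices.* Place the $m$ links at the leaves of a tree. For a node $v$ of height $j$, let $L_v$ be the lattice of integer solutions of its $2^j$ links, again with no sign or normalization condition.

An element of $L_v$ whose first and last vectors vanish extends by zeros to a solution of the whole system with $\tau=0$. It is therefore zero. So the two end vectors determine an element of $L_v$, and its rank is at most $2e$.

The minors of the equations of $L_v$ are at most $\Delta_j=2^{2e^22^j}$. By Cramer's rule, their rational kernel is spanned by integer vectors with entries at most $\Delta_j$. Hence $L_v$ has a basis with entries at most $2e\Delta_j$. Fix one for each node. At the root such a basis is $\pm\hat y$, and we take $\hat y$.

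*The description.* Let $G_v^-$ and $G_v^+$ map the coordinates of an element of $L_v$ to its first and last vector, omitting $\eta$. For a child $u$ of $v$, let $P_u$ be the matrix of the restriction map $L_v\to L_u$. These are integer matrices, and the identities (1) hold by definition.

A column of $P_u$ is the unique solution of the linear system that matches the two end vectors on $u$. This system has at most $2e$ unknowns and entries at most $2e\Delta_j$. By Cramer's rule, the entries of $P_u$ are at most $(4e^2\Delta_j)^{2e}$.

After padding with zeros, we have a description of width $O(e^3)$. Each $x_v$ is the coordinate vector of the restriction of $\hat y$ to $v$. The described sequence is therefore the required stuttering. ∎

### Computing signs

Suppose that $a=\sum c_ig_i$, where the $g_i$ are independent, and $a$ and the $g_i$ are rows in $\mathbb Z^d$ of $1$-norm at most $H\ge1$. Cramer's rule gives
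$$|c_i|\le H^d. \tag{3}$$

**Lemma 2.** *Let $x\in\mathbb R^d$ and $\kappa=dH^d$. Let $a_1,\dots,a_t\in\mathbb Z^d$ be rows of $1$-norm at most $H$ such that, for every $k$,*
$$a_k\notin\mathrm{span}\{a_i: i<k,\ |a_ix|\le\kappa|a_kx|\}.$$
*Then $t\le d^2$.*

*Proof.* Sort the rows by increasing $|a_kx|$, and extract a greedy basis $g_1,\dots,g_r$. Every $a_k$ is nonzero. Define its *index* as the largest $i$ for which $g_i$ occurs in its expansion.

If $a_k$ has index $i$, then $g_i$ comes no later than $a_k$ in the sorted order. Together with (3), this gives
$$|g_ix|\le|a_kx|\le\kappa|g_ix|.$$
Consequently, any two rows $a,a'$ with the same index satisfy $|a'x|\le\kappa|ax|$. By the hypothesis, each row is outside the span of the earlier rows with its index. There are thus at most $d$ rows per index, and at most $d$ indices. ∎

**Proof of Theorem 2.** *Correctness.* A test has $1$-norm at most $d2^d\le H_0$. At height $j$,
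$$\|aP_v\|_1\le H_j\,d\,2^{d2^j}\le H_{j+1}.$$
So all submitted rows are valid queries.

ASK is correct because $aP_v$ takes the value $ax_v$ on the vector of the parent, and $\varepsilon_{j+1}\le\varepsilon_j/16$. In REUSE, the stored approximations and the computation of $y$ each contribute an error of at most $\varepsilon_{j+1}\mu$. Hence
$$|y-ax_v|\le2\varepsilon_{j+1}\mu, \tag{4}$$
and an accepted $y$ is an $\varepsilon_j$-approximation.

*Number of queries.* Put $\alpha=|ax_v|$. We claim that REUSE succeeds whenever $a$ is spanned by stored rows $b$ with $|bx_v|\le\kappa_j\alpha$.

These rows satisfy $|\tilde b|\le2\kappa_j\alpha$. Since the basis is greedy, the expansion of $a$ uses only rows that satisfy this bound as well. By (3), $\mu\le2\kappa_j^2\alpha$. Therefore
$$2\varepsilon_{j+1}\tilde\mu\le8\kappa_j^2\varepsilon_{j+1}\alpha=\varepsilon_j\alpha/2 .$$
By (4), $|y|\ge(1-\varepsilon_j/4)\alpha\ge\alpha/2$. So the acceptance test holds. This includes the case $\alpha=0$, in which $\mu=y=0$.

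It follows that the rows stored at a node, in order of insertion, satisfy the hypothesis of Lemma 2. Each node sends at most $d^2$ queries to its parent, and so each node receives at most $2d^2$.

*Cost.* At height $j$, fraction-free elimination finds the basis and the coefficients $c_b$ with $d^{O(1)}$ operations on integers of $d^{O(1)}2^j$ bits.

To compute $y$, evaluate each term with relative error $\varepsilon_{j+1}/4$. Align the terms with the largest one, discard the bits below $\varepsilon_{j+1}/(4d)$ times its magnitude, and add. Compute $\tilde\mu$ similarly, rounding upwards. All mantissas have $d^{O(1)}2^j$ bits. The approximated values are integers of absolute value at most $2^{O(dm)}$, so all exponents have $O(\log(dm))$ bits.

A node of height $j$ therefore costs $d^{O(1)}2^j\log m$ in total. There are $m/2^j$ such nodes and $O(\log m)$ heights, which gives the stated bound.

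On a Turing machine, keep the records of the nodes on the current path in a stack. Reserve $d^{O(1)}(2^j+\log m)$ cells for the record at height $j$. Queries and answers pass only between adjacent records, so head movements fit within the same bound. ∎

### Encoding

**Proof of Theorem 3.** We first treat LIA and LRA.

*Propositional part.* Guess the finite-valued variables and the truth value of every atom at every position. Check that the letter spells $w$, and that the atoms on finite-valued variables have the right values. At the last position, atoms with next terms receive the values prescribed by the semantics and are then ignored. A backward pass checks that the guessed values make $\phi$ true. This takes time $|\phi|^{O(1)}n$.

*The chain.* The remaining literals are linear constraints on consecutive states. For a false equation, guess which strict inequality holds. The literals at position $i\in\{0,\dots,n-1\}$ will form link $i+1$, and the final vector is a dummy state.

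Over LIA, replace each constant term $c$ by $c\tau$, and each strict inequality $s>0$ by $s\ge\tau$. Write each variable as a difference of two nonnegative variables, and turn inequalities into equations with slack variables.

Over LRA, a finite system of rational linear equations, inequalities and disequalities has a real solution exactly when it has a rational one. Multiply all values by a common denominator. That is, add a coordinate $t\ge\tau$ that every link copies, replace each constant term $c$ by $ct$, and proceed as over LIA.

In both cases we obtain a chain of length $n$ and width $d=|\phi|^{O(1)}$. It has a solution exactly when the guessed arithmetic literals are simultaneously satisfiable.

*Checking a description.* Guess a description within the bounds of Theorem 1 for $R=1$, and mark $n$ of its leaves. Check the identities (1), and check that the upper left entry of $G^-_{\rm root}$ is $1$, which says that $y_0$ has $\tau=1$. At the $k$-th leaf, check that:

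- $y_{k-1}$ and $y_k$ are nonnegative;
- they satisfy link $i$, if this is the $i$-th marked leaf;
- they are equal, if the leaf is unmarked.

These are sign conditions on $d^{O(1)}$ linear forms in $x_v$, with coefficients of $d^{O(1)}$ bits. After padding with zeros, they form a matrix tree of width $d^{O(1)}$, so Theorem 2 applies.

The matrices of two siblings are guessed when the traversal enters their parent. At height $j$, the identities (1) are checked in time $d^{O(1)}2^j\log m$. The total time is $d^{O(1)}m\log^2m$, with $m\le d^{O(1)}n$.

If all checks pass, the marked leaves give a solution of the chain, and hence a model spelling $w$. Conversely, if such a model exists, Theorem 1 supplies a successful guess.

*Uninterpreted symbols.* For every term of an uninterpreted sort at every position, also guess a *name* in $\{1,\dots,|\phi|n\}$. All occurrences that denote the same variable in the same state must have the same name. Check the guessed equalities against these names.

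Call an occurrence of an uninterpreted symbol at a position an *application*. Its result is a name or a truth value, and there are at most $|\phi|n$ applications. The guesses extend to a model exactly when the chain has a solution in which equal symbols with equal arguments have equal results. Over LRA, all numeric arguments are scaled by the same $t$, which preserves their equalities.

We check this condition by fingerprinting, as in Karp and Rabin [1987]. Allow the description to have the size given by Theorem 1 for $R=(|\phi|n)^2$. Guess a modulus $p\ge2$ of $O(\log(|\phi|n))$ bits. During the traversal, compute every $x_v$ modulo $p$, and from these the residues of all numeric arguments. Sort the applications, and check that those with the same symbol, argument names and argument residues have the same result.

Equal arguments have equal residues, so this check is sound.

For completeness, start from a model. Consider each pair of applications with the same symbol and argument names but different results. Choose a numeric argument in which they differ. This gives fewer than $R$ disequalities, and Theorem 1 supplies a described solution that satisfies all of them.

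In this solution, the chosen differences are nonzero integers of $(|\phi|n)^{O(1)}$ bits. Their product has $(|\phi|n)^{O(1)}$ prime factors. Hence some prime $p\le(|\phi|n)^{O(1)}$ divides none of them, and the check succeeds for this $p$.

Computing residues and merge-sorting the applications fit within $|\phi|^{O(1)}m\log^2m$ steps. Now $m\le|\phi|^{O(1)}n\log n$, which gives the second bound. ∎

### Expressiveness

**Proof of Theorem 6.** *Upper bounds.* Fix $\phi$, and let $\lambda$ be an outermost quantified subformula. Replace it by
$$(\mathsf X\top\land\lambda)\lor(\widetilde{\mathsf X}\bot\land\lambda_{\rm last}),$$
where $\lambda_{\rm last}$ replaces the atoms containing next terms by their values at the last position. In the first disjunct, next terms can be treated as ordinary free variables.

By quantifier elimination, every formula of LIA or LRA is equivalent to an existential one. Put both $\lambda$ and $\lambda_{\rm last}$ in this form. They occur positively, so their existential variables can be turned into fresh state variables. We obtain a quantifier-free formula with the same abstraction, and Theorem 3 applies.

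*From LRA to LIA.* Take a quantifier-free formula over LRA. Add a variable $t$, conjoin $t\ge1\land\mathsf G(\widetilde{\bigcirc}t=t)$, and replace each constant term $c$ of the original atoms by $ct$. Dividing an integer model by $t$ gives a real model of the original formula. Conversely, a real model can be made rational without changing the truth of any atom, and then scaled. The abstraction is unchanged.

*Lower bounds.* Book and Greibach [1970] proved that every language in $\mathsf{NTIME}(n)$ is accepted by a nondeterministic multitape machine that reads one letter per step and stops with the last. Represent each tape by two stacks with bottom markers. A step then consists of a bounded number of pushes and pops.

Over LRA we use the usual positional encoding. A stack $\gamma_1\dots\gamma_k$, written top first with digits in $\{1,\dots,B-1\}$, is the number $\sum\gamma_iB^{-i}$. Pushing $\gamma$ is $Bx'=x+\gamma$. Popping $\gamma$ is
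$$\gamma\le Bx<\gamma+1\ \land\ x'=Bx-\gamma.$$

Over EUF, use a function $\mathit{rest}$ and predicates $\mathit{top}_\gamma$. Pushing $\gamma$ asserts $\mathit{rest}(x')=x$ and makes $\mathit{top}_\gamma$ the only top predicate true of $x'$. Popping $\gamma$ asserts $\mathit{top}_\gamma(x)\land x'=\mathit{rest}(x)$. By induction on the operations, the stack contents can be read along $x,\mathit{rest}(x),\dots$ in every model. Conversely, every run gives a model whose elements are stacks.

In both theories, let each position hold the configurations before and after one step, together with the intermediate stack values. Weak next equalities and $\widetilde{\mathsf X}$ connect consecutive positions. Require the initial configuration at the start and acceptance at the end. The abstraction of this formula is the accepted language. The lower bounds for LIA⁺ and LRA⁺ follow by inclusion. ∎

**Proof of Proposition 5.** Suppose that such an algorithm exists, with $\varepsilon<1$. Let a machine accept a language $L$ nondeterministically within $C2^k$ steps on inputs of length $k$, and let it idle after accepting.

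For an input $u$, use the stack encoding above with $u$ placed on a stack initially. This gives a formula of size $O(k)$ over LRA, or over LIA after scaling. It has a model of length $C2^k$ exactly when $u\in L$.

Apply the supposed algorithm, and then the fact that propositional satisfiability is in $\mathsf{NQL}$ [Schnorr, 1978]. We get
$$\mathsf{NTIME}(2^k)\subseteq\mathsf{NTIME}(2^{(1-\varepsilon/2)k}).$$
This contradicts the hierarchy theorem of Seiferas et al. [1978], which gives $\mathsf{NTIME}(t_2)\not\subseteq\mathsf{NTIME}(t_1)$ for time-constructible $t_2$ with $t_1(k+1)=o(t_2(k))$. ∎

### Deterministic systems

**Proof of Theorem 8.** Definable functions in LIA and LRA are piecewise affine, with rational coefficients and finitely many definable pieces. By quantifier elimination, we can fix finitely many integer affine forms and an integer $C\ge2$ with the following property. The signs of these forms at a state $s$, together with $s\bmod C$ in the case of LIA, determine:

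- for each letter $a$, an affine map with coefficients in $\frac1C\mathbb Z$ that agrees with $f_a$ at $s$, taken from a fixed finite set;
- the truth values at $s$ of the maximal first-order subformulas of $\psi$, both when $s$ is last and when it is followed by any $f_a(s)$.

Write $S_i=q\,(s_i,1)$, where $q>0$ is a common denominator of $s_0$, and $q=1$ over LIA. Then $S_{i+1}=\frac1CA_iS_i$, where $A_i$ belongs to a fixed finite set of integer matrices.

Take a tree with $m>n$ leaves, numbered from $0$, where $m=O(n)$. Its root vector is $S_0$. A left child receives the identity matrix. A right child receives the product $A_{i'}\cdots A_i$, where $i,\dots,i'$ are the leaves of its sibling. This is a matrix tree of constant width. The vector at leaf $i$ is $C^iS_i$, so the homogenized forms have there the signs of the affine forms at $s_i$.

Run Theorem 2, constructing the tree during the traversal and stopping when the word ends. At leaf $i$, the signs, the residue and the next letter determine $A_i$. On leaving an internal node, multiply the products returned by its children. Thus every matrix is available when it is needed, and the products cost $O(m\log^2m)$ in total.

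Over LIA we must also supply the residues. A node of height $j$ whose first leaf is $i$ receives $S_i\bmod C^{2^j}$. For $j\ge1$, put $k=2^{j-1}$. The left child receives the reduction modulo $C^k$. For the right child $r$, we have $P_rS_i=C^kS_{i+k}$. So we multiply the residue by $P_r$ modulo $C^{2k}$ and divide by $C^k$, obtaining $S_{i+k}\bmod C^k$. Each leaf thereby receives its state modulo $C$, again at total cost $O(m\log^2m)$.

The truth of $\psi$ depends only on the sequence of truth values of its maximal first-order subformulas. A fixed finite automaton processes this sequence [De Giacomo and Vardi, 2013]. At each leaf, we report its verdict on the assumption that this position is last, and advance it once the next letter is known.

When the word ends, multiply $S_0$ by the matrices on the current path. The result is a positive multiple of $(s,1)$, where $s$ is the last state. Dividing by its final coordinate gives $s$, as a vector of integers over LIA and of possibly unreduced fractions over LRA. ∎
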